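# How Large Is a Large Learning Rate? The $\epsilon^{3/5}$ Threshold for Gradient Descent on Multiscale Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on $f_0(x)+\epsilon f_1(x/\epsilon)$, with $f_1$ periodic, is expected to imitate noisy GD on $f_0$ once the learning rate $\eta$ is too large to resolve $f_1$, that is, once $\eta\gg\epsilon$. We show, in one dimension and for strongly convex $f_0$, that the threshold is instead $\eta\approx\epsilon^{3/5}$. Above it, deterministic GD reaches the rescaled Gibbs distribution in $O(\eta^{-1}\log\eta^{-1})$ steps. This needs no ergodicity assumption and excludes no parameters. Below it, GD is trapped by a third, intermediate scale that the iteration itself creates, and it stalls at distance of order $\sqrt{\epsilon/\eta}$ from the minimizer. For $f_1=\sin$ it stalls where $|f_0'|=|J_1(\eta/\epsilon)|$, with $J_1$ the Bessel function, and Gibbs behavior returns at the zeros of $J_1$. For $\eta=\epsilon^\alpha$ in this example, stalling is proved for $3/5<\alpha<2/3$, and for all $3/5<\alpha<1$ under round-off noise much smaller than $\epsilon$.

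## 1 Introduction

The noise in stochastic gradient methods lets an optimizer leave shallow local minima. Kong and Tao (2020) found that full-gradient descent can produce such noise by itself. If the objective has ripples of width $\epsilon$ and the learning rate (LR) $\eta$ does not resolve them, the gradient of the ripples acts like a fresh random variable at each step. They describe the resulting statistics by a Gibbs distribution of the smooth part of the objective, at a temperature proportional to $\eta$, and they call $\epsilon\lesssim\eta\ll1$ the large LR regime.

Their limit theorem fixes $\eta$ and sends $\epsilon\to0$. A user faces a given $\epsilon$ and wants a small $\eta$, since the Gibbs distribution has width $\sqrt\eta$. How far can $\eta$ be lowered before the description fails?

The natural guess is $\eta\approx\epsilon$, where steps become as short as the ripples. We find that the failure comes much earlier:

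- For $\epsilon^{3/5}\ll\eta\ll1$, ensembles and single orbits both have Gibbs statistics.
- Just below $\epsilon^{3/5}$, a typical step still jumps over about $\epsilon^{-2/5}$ local minima. Yet GD stops making progress far outside the Gibbs width, and lowering the LR across the threshold makes the loss polynomially worse.

### 1.1 Main Results

Consider $f(x)=f_0(x)+\epsilon f_1(x/\epsilon)$ on $\mathbb R$. Write $p=f_0'$ and $g=f_1'$, so that GD is

$$x_{n+1}=x_n-\eta\,p(x_n)-\eta\,g(x_n/\epsilon).\tag{1}$$

**Condition 1.** $f_0\in\mathcal C^3$, $0<\mu\le f_0''\le\nu$, $f_0'''$ is bounded, and $p(0)=0$.

**Condition 2.** $f_1\in\mathcal C^\infty$ is $2\pi$-periodic, and every zero of $g'$ is simple.

Both conditions are assumed throughout. The initial point $x_0$ is drawn from a fixed probability density, and (1) involves no other randomness. Let $\langle\cdot\rangle$ denote the average over a period in $\theta$, and set

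$$L=\frac\eta\epsilon,\qquad \sigma^2=\langle g^2\rangle,\qquad b_L(a)=\big\langle g\big(\theta-a-Lg(\theta)\big)\big\rangle,\qquad \beta_L=-\min_a b_L(a).$$

The rescaled Gibbs distribution has density proportional to $\exp(-2f_0(x)/(\eta\sigma^2))$.

**Theorem 1** (informal version of Thm. 7). *If $\epsilon^{3/5}\ll\eta\ll1$, the law of $x_n$ matches rescaled Gibbs at its own scale $\sqrt\eta$ after $O(\eta^{-1}\log\eta^{-1})$ steps. It keeps doing so for almost $\sqrt\eta/\epsilon$ steps, and the empirical distribution of one orbit matches it too.*

**Theorem 2** (informal version of Thm. 8). *Let $\eta=\epsilon^\alpha$ with $3/5<\alpha<2/3$, and let $x_0>0$. Under explicit nondegeneracy conditions on $L$, GD descends to the point where $f_0'=\beta_L\asymp\sqrt{\epsilon/\eta}$ and stays near it over the same time range.*

**Theorem 3** (informal version of Thm. 9). *With round-off noise of size $\epsilon L^{-4/5}$, the stall occurs for every $\alpha\in(3/5,1)$ and outlasts every power of $1/\epsilon$.*

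Here is the intuition. One step sends the phase $\theta=x/\epsilon$ to $\theta-a-Lg(\theta)$, where $a=Lp(x)$. This map has folds, so it does not quite preserve the uniform distribution of phases. The next microscopic gradient therefore has mean $b_L(a)$, which is of order $L^{-1/2}$. In effect GD follows the gradient

$$p(x)+b_L\big(Lp(x)\big).\tag{2}$$

The second term describes wells of width $L^{-1}$ and depth $L^{-3/2}$, which are absent from $f$. They trap the orbit when their depth exceeds the temperature $\eta$, and $L^{-3/2}=\eta$ means $\eta=\epsilon^{3/5}$.

The proof has three parts:

1. We couple GD exactly to a Markov chain, up to a failure caused by close visits to critical points of the GD map.
2. We show that the drift of the chain is given by (2).
3. We bound the time the chain spends where failure is most likely. This step replaces any exclusion of parameters.

**Remark 1** (scope). The results concern long finite horizons, and make no claim about $n\to\infty$ at fixed $\epsilon$. Theorems 7 and 8 leave a window of relative width $(\log\epsilon^{-1})^{2/5}$ at the threshold. For noiseless GD, the range $\eta\le\epsilon^{2/3}$ remains open.

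### 1.2 Related work

The model and the Gibbs approximation are due to Kong and Tao (2020). Their link between GD and the i.i.d.-noise iteration assumes the existence of suitable invariant distributions, and gives no convergence time for GD. Theorem 7 is unconditional, gives a time, and covers the joint limit. Theorem 8 is consistent with their fixed-$\eta$ theorems, but shows that the i.i.d. model fails inside the large LR regime. Lim et al. (2022) prove stochastic limits for GD driven by a separate chaotic map. In (1), the fast variable is the phase of the iterate itself.

In materials science $f$ is called a wiggly energy, and its gradient flow is known to be pinned (Abeyaratne et al., 1996). For the implicit, minimizing-movement scheme, the critical step size for following the gradient flow of $f_0$ is $\eta\asymp\epsilon$ (Ansini et al., 2016). In those works a pinned state rests in one well of $f$. The trapped orbits found here keep jumping across many wells.

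Limit theorems for deterministic fast-slow systems, such as Gottwald and Melbourne (2013) and De Simoi and Liverani (2014), use a fast map that is either autonomous with good statistics or uniformly expanding. Ours is fully coupled and has critical points.

The closest method is that of Blumenthal et al. (2018), who prove a central limit theorem for $o(L^{1/4})$ iterates of the standard map with parameter $L$. We borrow their two cutoffs, at expansion $L^{1/2}$ and $L^{1/4}$. For our different map, the threshold requires more than $L^{3/2}$ iterates, and the term of order $L^{-1/2}$ has to be identified.

Lian and Stenlund (2012) and Blumenthal and Yang (2018) study circle maps like our phase map, with $a$ fixed and noise added. Theorem 9 uses the mechanism found there, that noise above $1/L$ removes sinks. We also use the variation estimates of Lasota and Yorke (1973), the splitting construction of Nummelin (1978), and a one-step form of the bound periods of Benedicks and Carleson (1985).

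Bessel corrections to chaotic transport go back to Rechester and White (1980). Currents opposing a constant bias were found in piecewise linear maps by Groeneveld and Klages (2002). To our knowledge, the trapping landscape (2) and the exponent $3/5$ are new.

## 2 Theory

*All proofs are in Appendix A.*

Fix $\delta\in(0,1/15)$. Except in Theorem 9, limits are taken along sequences with

$$\epsilon\to0,\qquad\eta\to0,\qquad\eta\ge\epsilon^{2/3-\delta}.\tag{3}$$

Define a burn-in time, a horizon, and the ratio of well depth to temperature:

$$n_0=\Big\lceil\frac{2}{\mu\eta}\log\frac1\eta\Big\rceil,\qquad N=\lfloor\epsilon^{\delta-1}\sqrt\eta\rfloor,\qquad \kappa=\frac{\|b_L\|_\infty}{L\eta}.$$

We also use $s=L\eta$, $M=L\sqrt\eta$ and $K=\epsilon^{-\delta/10}$. By (3),

$$L\ge K^{50},\qquad K^{15}\le M\le L,\qquad s\ge\frac1L,\qquad n_0\ll N\le \frac{L}{K^{10}\sqrt\eta}\le\frac1\epsilon .$$

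Constants $c,C>0$ do not depend on $\epsilon$ or $\eta$, and inequalities are asserted far enough along the sequence. Appendix A.1 shows that $b_L$ has mean zero and that its Fourier coefficients satisfy

$$\sum_{l\ne0}|l|\,|\hat b_l|\le CL^{-1/2}.\tag{4}$$

In particular $\|b_L\|_\infty+\|b_L'\|_\infty\le CL^{-1/2}$ and $\kappa\le C\epsilon^{3/2}\eta^{-5/2}$.

### 2.1 Connecting GD to a Markov chain

The *cells* are the intervals $I_k=[(2k-1)\pi,(2k+1)\pi)$ of the variable $\theta=x/\epsilon$. Choose $R=O(1)$, an odd multiple of $\pi\epsilon$, with $\mu R\ge\|g\|_\infty+1$. Then (1) maps $[-R,R]$ into $[-R+\eta,R-\eta]$. The *states* are the cell centers $x=2\pi\epsilon k$ in $[-R,R]$.

We prove all estimates with $x_0/\epsilon$ uniform on one cell, uniformly in the admissible cells. This suffices, because a fixed density is approximated in $L^1$ by truncating it and averaging over cells.

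Let $Z$ be the zero set of $g'$, and define

$$\mathcal A=\{\bar z-\bar z'-Lg(\bar z):\bar z,\bar z'\in Z\},\qquad D(x)=\operatorname{dist}(Lp(x),\mathcal A),\qquad \omega(x)=1+\frac1{s+D(x)}.$$

The set $\mathcal A$ is $2\pi$-periodic, with boundedly many points per period. Small $D(x)$ signals a *resonance*: near $x$, the GD map sends a critical point close to a critical point.

**Lemma 4** (coupling). *On an enlarged probability space there are states $X_j$, integer times $0=t_0<t_1<\cdots$, and a success or failure mark for each transition, with the following properties. Here $X_0$ is the center of the initial cell, $j(i)=\min\{j:t_j\ge i\}$, and $m$ is a constant.*

*(a) Given the past of these variables, the law of $(X_{j+1},t_{j+1}-t_j)$ depends only on $X_j$. Also $t_{j+1}-t_j\le m$ and $|X_{j+1}-X_j|\le C\eta$.*

*(b) If the first $n$ transitions succeed, then $|x_i-X_{j(i)}|\le C\eta$ for all $i\le n$.*

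*(c) For $n\le N$, the probability of a failure among the first $n$ transitions is at most*

$$o(1)+\frac{CK^3\sqrt\eta}{L}\,\Omega_n,\qquad\text{where }\ \Omega_n=\mathbb E\sum_{j<n}\omega(X_j).$$

### 2.2 The Markov chain: drift and resonances

For one transition from the state $x$, let $\Delta$ be the displacement and $\tau$ the duration. Put $G(x)=-\mathbb E\Delta/\eta$.

**Proposition 5** (effective gradient). *Uniformly in $x$, we have $\mathbb E\tau\le1+CL^{-1/2}$ and*

$$\mathbb E\Delta^2=\eta^2\big(\sigma^2+p(x)^2+O(L^{-1/2}+\eta)\big),$$

$$G(x)=p(x)+b_L(Lp(x))+O(L^{-1/2}|x|+\eta)+e(x),$$

*where $|e(x)|\le C\min\{L^{-3/4},\ K\omega(x)/L+\sqrt\eta/K\}$.*

**Lemma 6** (time spent at resonances). *For $n_0\le n\le N$, we have $\Omega_n\le K(1+\kappa)n$.*

For such $n$, Lemmas 4 and 6 give

$$\mathbb P(\text{failure among the first }n\text{ transitions})\le o(1)+CK^{-6}(1+\kappa)\,n/N.\tag{5}$$

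### 2.3 Above the threshold: rescaled Gibbs

After division by $\sqrt\eta$, the rescaled Gibbs distribution converges to $\mathcal N=\mathcal N(0,\sigma^2/(2\lambda))$, where $\lambda=f_0''(0)$.

**Theorem 7** (deterministic GD reaches rescaled Gibbs). *Assume (3) and $\kappa\to0$. These hold whenever $\epsilon^{3/5}\ll\eta\ll1$. Then, for every bounded Lipschitz function $h$,*

$$\max_{n_0\le n\le N}\Big|\mathbb E\,h\Big(\frac{x_n}{\sqrt\eta}\Big)-\int h\,d\mathcal N\Big|\to0,\qquad \frac1N\sum_{n<N}h\Big(\frac{x_n}{\sqrt\eta}\Big)\to\int h\,d\mathcal N\ \text{ in probability.}$$

### 2.4 Below the threshold: stalling

Define $x_*$ by $p(x_*)=\beta_L$. For a fixed $\gamma>0$, consider the conditions

$$\beta_L\ge\gamma L^{-1/2},\tag{6}$$

$$\min_{a\in\mathcal A}b_L(a)\ge-\beta_L+\gamma L^{-1/2}.\tag{7}$$

Condition (6) says that the wells have their generic depth, and it gives $x_*\asymp\sqrt{\epsilon/\eta}$. Condition (7) keeps the resonances away from the points where the uphill drift is strongest.

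**Theorem 8** (deterministic GD stalls). *Assume (3), (6), $x_0>0$ almost surely, and*

$$\eta\ll\epsilon^{3/5}(\log\epsilon^{-1})^{-2/5}.$$

*If (7) holds, put $N_*=N$. Otherwise put $N_*=\lfloor N/\kappa\rfloor$ and assume $N_*\ge n_0$. Then for every $\xi>0$, with probability tending to one,*

$$x_n\ge(1-\xi)x_*\ \ \text{for all }n\le N_*,\qquad x_n\le(1+\xi)x_*\ \ \text{for all }n_0\le n\le N_*.\tag{8}$$

Here $x_*/\sqrt\eta\to\infty$, so the law of $x_n$ is asymptotically singular to rescaled Gibbs. Negative initial points are handled by reflection.

**Remark 2.** Let $\eta=\epsilon^\alpha$ and take $\delta$ small. Theorem 8 covers $3/5<\alpha<5/8$ under (6) alone, and $3/5<\alpha<2/3$ under (6) and (7). If some critical value of $g$ is taken at only one critical point per period, then (6) holds, for small $\gamma$, on a set of $L$ of positive lower density (Appendix A.1). So the exponent $3/5$ is optimal for every such $f_1$.

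**Theorem 9** (stalling with round-off noise). *Let $\eta=\epsilon^\alpha$ with $3/5<\alpha<1$, and let $\epsilon\to0$. Assume (6) and $x_0>0$ almost surely. Add to each step of (1) an independent error, uniform on $[-\epsilon L^{-4/5},\epsilon L^{-4/5}]$. Then for all fixed $B,\xi>0$, (8) holds with $N_*=\epsilon^{-B}$, with probability tending to one.*

## 3 An example

This section evaluates the theorems in closed form and involves no simulation. Take $f(x)=x^2/2+\epsilon\sin(x/\epsilon)$ and $x_0>0$. Then $g=\cos$ and $\sigma^2=1/2$. From $\langle e^{i\theta-iL\cos\theta}\rangle=-iJ_1(L)$ we get

$$b_L(a)=-J_1(L)\sin a,\qquad x_*=|J_1(L)|,\qquad\mathcal A=\{\pm L\}+\pi\mathbb Z .$$

Condition (7) reads $|J_1(L)|(1-|\sin L|)\ge\gamma L^{-1/2}$, and it implies (6). Since

$$J_1(L)=\sqrt{2/(\pi L)}\,\sin(L-\pi/4)+O(L^{-3/2}),$$

both hold for some $\gamma$ when $L$ stays away from $\pi/4$ and $\pi/2$ modulo $\pi$. For $\eta=\epsilon^\alpha$ and $n_0\le n\le N$, the theorems give the following.

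| Exponent | $L=\eta/\epsilon$ | Asymptotics of $x_n$ | Order of $f_0(x_n)$ |
|---|---|---|---|
| $0<\alpha<3/5$ | arbitrary | $\mathcal N(0,\eta/4)$ | $\epsilon^{\alpha}$ |
| $3/5<\alpha<2/3$ | away from $\pi/4,\pi/2$ mod $\pi$ | $(1+o(1))\lvert J_1(L)\rvert$ | $\epsilon^{1-\alpha}$ |
| $3/5<\alpha<2/3$ | a zero of $J_1$ | $\mathcal N(0,\eta/4)$ | $\epsilon^{\alpha}$ |

As the LR decreases through the threshold, the loss exponent jumps from $3/5$ to $2/5$. The last row is Theorem 7 with $\kappa=0$. The zeros of $J_1$ are about $\pi$ apart, so changing the LR by $O(\epsilon)$ removes the stall.

## Broader Impact

This work is theoretical. It shows that lowering a learning rate can trap an optimizer even while its steps remain much longer than the roughness of the loss. Whether this occurs in practical high-dimensional training is not addressed.

## Appendix A Proofs

### A.1 On the function $b_L$

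Write $g=\sum_{l\neq0}\hat g_le^{il\theta}$. Then

$$b_L(a)=\sum_{l\ne0}\hat g_l\,\big\langle e^{il\theta}e^{-ilLg(\theta)}\big\rangle\,e^{-ila}.$$

By Condition 2 and van der Corput's lemma, $|\langle\psi e^{-itg}\rangle|\le C\|\psi\|_{\mathcal C^1}|t|^{-1/2}$ for periodic $\psi$. The coefficients $\hat g_l$ decay rapidly, so (4) follows.

For Remark 2, note that $b_L+\beta_L$ is nonnegative with mean $\beta_L$. Hence $\beta_L\ge|\hat b_l|$ for every $l\neq0$. Fix $l$ with $\hat g_l\ne0$. Stationary phase gives

$$\sqrt L\,\hat b_{-l}=\sum_{\bar z\in Z\cap[0,2\pi)}c_{\bar z}e^{-ilLg(\bar z)}+o(1),\qquad c_{\bar z}\ne0 .$$

If one frequency occurs only once, the sum has positive mean square in $L$. Being bounded, its modulus exceeds a positive constant on a set of positive lower density.

### A.2 On the GD map

In the variable $\theta$, GD is the map $T(\theta)=\theta-Lp(\epsilon\theta)-Lg(\theta)$. We have $T'/L=-g'+O(1/L)$ in $\mathcal C^1$. So $T$ has one critical point $z=\bar z+O(1/L)$ near each $\bar z\in Z$, and no others.

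Let $d(\theta)$ be the distance to the critical set. Then

$$|T'|\asymp Ld,\qquad|T''|\le CL,\qquad Tz=\bar z-Lg(\bar z)-Lp(\epsilon z)+O(1/L).\tag{9}$$

In particular,

$$d(Tz)\ge D(\epsilon z)-C/L.\tag{10}$$

Integrals in $\theta$ use $d\theta/2\pi$, so cells have measure one. All densities are nonnegative and supported in $[-R/\epsilon,R/\epsilon]$, and null sets are ignored. Put $\|\rho\|=\operatorname{Var}\rho+\int\rho$, where $\operatorname{Var}$ is total variation on $\mathbb R$. Then $\sum_k\sup_{I_k}\rho\le\|\rho\|$ and $\|\rho\|_\infty\le\operatorname{Var}\rho$.

For $A\ge1$, let $P_A\rho$ be the density of the image of $\rho\mathbf 1_{\{Ld\ge A\}}$ under $T$. Around each critical point remove the interval

$$H_z=\Big\{|\theta-z|<\frac KL\min\Big(1,\frac{\sqrt\eta}{d(Tz)}\Big)\Big\},\qquad H=\bigcup_zH_z.$$

Define $F=T$ on $\{Ld\ge K\}$ and $F=T^2$ on $\{Ld<K\}\setminus H$. Leave $F$ undefined on $H$. The action of $F$ on densities is $P_K+Q$, where $Q$ accounts for the double steps.

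**Lemma 10.** *For $A\ge1$,*

$$\operatorname{Var}P_A\rho\le\frac CA\|\rho\|,\qquad\int_{Ld<A}\rho\le\frac{CA}L\|\rho\|,\qquad\|P_A\rho\|_\infty\le C\|\rho\|_\infty,$$

$$\operatorname{Var}Q\rho\le\frac{C}{KM}\|\rho\|,\qquad\|Q\rho\|\le\frac{CK}M\|\rho\|.$$

*Proof.* If $\Psi$ is a diffeomorphism on an interval $J$, the image of $\rho\mathbf 1_J$ has variation at most

$$C\Big(\sup_J\frac1{|\Psi'|}+\int_J\frac{|\Psi''|}{\Psi'^2}\Big)\Big(\operatorname{Var}_J\rho+\sup_J\rho\Big).\tag{11}$$

On a component of $\{Ld\ge A\}$, with $\Psi=T$, the first bracket is at most $C/A$ by (9). The components have bounded length, and boundedly many meet each cell. Summing gives the first estimate. The second holds because $\{Ld<A\}$ has measure at most $CA/L$ in each cell.

For the third, fix $y$ and count its preimages with $w\le Ld<2w$. The critical point $z$ nearest to such a preimage satisfies $|Tz-y|\le Cw^2/L$, and each $z$ accounts for at most two preimages. Within a class of $\bar z$ modulo $2\pi$, consecutive critical values differ by $2\pi+o(1)$, by (9). So there are at most $C(1+w^2/L)$ such preimages, each with $1/|T'|\le C/w$. The sum over dyadic $w\in[1,CL]$ is bounded.

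Double steps occur near $z$ only if $W:=Ld(Tz)>M$. They occur on two intervals, on which $w=L|\theta-z|$ lies in $[KM/W,K)$. There $L|T\theta-Tz|\le CK^2\ll W$, so $|(T^2)'|\asymp wW$ and $|(T^2)''|\le CLW$. The first bracket in (11) is thus at most $C/(KM)$. Finally, $\int Q\rho\le CK\|\rho\|/L$ and $M\le L$. ∎

Let $\underline\rho$ be the function equal to $\inf_{I_k}\rho$ on each cell $I_k$. If $0\le u\le\rho$, then

$$\|(u-\underline\rho)^+\|\le4\operatorname{Var}u,\qquad\int(\rho-\underline\rho)\le4\operatorname{Var}u+\int(\rho-u).\tag{12}$$

Indeed, on $I_k$ both the supremum and the variation of $(u-\underline\rho)^+$ are at most $\operatorname{Var}_{I_k}u$. This gives the first bound. The second follows from $\rho-\underline\rho\le(u-\underline\rho)^++(\rho-u)$.

### A.3 On Lemma 4

**Construction.** Given a starting cell $I_k$, set $r_{-1}=0$, $r_0=\mathbf 1_{I_k}$, and

$$\rho_n=P_Kr_{n-1}+Qr_{n-2},\qquad r_n=\rho_n-\underline{\rho_n}\qquad(n\ge1).$$

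Fix $m=\lceil20/\delta\rceil+1$, so that $K^{1-m}\le\epsilon^2$. Lemma 10 and (12) give $\|r_n\|\le CK^{-n}$ for $n\le m$.

One transition runs as follows. Start from $\theta_0$ uniform on $I_k$ and follow its $F$-orbit, counting time in steps of $T$. On arriving at a point $\theta$ at time $1\le n\le m$, stop with probability $\underline{\rho_n}(\theta)/\rho_n(\theta)$, using an independent coin. The transition *fails* if it has to continue from a point of $H$, or if it has not stopped by time $m$. The coins do not alter the orbit.

By induction, the sub-probability density of arrivals at time $n$ is $\rho_n$. The stopped part has density $\underline{\rho_n}$, and the continuing part has density $r_n$. Hence, given the stopping time and the final cell, the stopped point is exactly uniform on that cell.

After a success, record the center of the final cell and the elapsed time, and begin the next transition from the stopped point. After a failure, record $\Delta=0$ and $\tau=1$, and restart from a fresh uniform point of $I_k$. This proves (a) and (b).

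**Failure probability.** A transition times out with probability at most $\int(r_{m-1}+r_m)\le C\epsilon^2$, and $N\epsilon^2\to0$. The probability of meeting $H$ within the first $m$ applications of $F$ is at most $CK/L$, by Lemma 10.

Any other first failure is a visit to $H$ that occurs between $m$ and $2m$ applications of $F$ after the start of some transition. So (c) follows once we show, for $x=2\pi\epsilon k$, that

$$q(x):=\sum_{i=m}^{2m}\int_H(P_K+Q)^i\mathbf 1_{I_k}\le\frac{CK^3\sqrt\eta}L\,\omega(x).\tag{13}$$

Expand $(P_K+Q)^i$ into words in the three positive operators $P_{L/K}$, $P_K-P_{L/K}$ and $Q$. By Lemma 10, their operator norms for $\|\cdot\|$ are at most $C$, $C/K$ and $CK/M$. Apply each word to $\mathbf 1_{I_k}$.

- A word containing $Q$, or consisting only of the second operator, yields a function of norm at most $CK/M$.
- Every other word contains $P_{L/K}$ and no $Q$. By the first and third estimates of Lemma 10, it yields a function bounded by $CK/L$.

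All these functions are supported within $CL$ of $I_k$. Therefore

$$q(x)\le\frac{CK}L\sum_z|H_z|+\frac{CK}M\max_z|H_z|,$$

where $z$ ranges over the $O(L)$ critical points with $|\epsilon z-x|\le C\eta$. By (10) and $1/L\ll\sqrt\eta$,

$$|H_z|\le\frac{CK}L\,\frac{\sqrt\eta}{\sqrt\eta+D(\epsilon z)}.$$

Suppose $D(x)\ge C's$ for a large constant $C'$. Then $D(\epsilon z)\ge D(x)/2$ for all these $z$, so $q(x)\le CK^2\sqrt\eta/(LD(x))$. This gives (13).

Suppose instead $D(x)<C's$. Within each class of critical points, the numbers $Lp(\epsilon z)$ are $c\eta$-separated and lie in an interval of length $Cs$. Hence

$$\sum_z\frac1{\sqrt\eta+D(\epsilon z)}\le C(1+s)\frac{\log\eta^{-1}}\eta .$$

Using also $\max|H_z|\le CK/L$ and $1/M=\sqrt\eta/s$, we get $q(x)\le CK^3\sqrt\eta\,L^{-1}(1+1/s)$. This again gives (13). ∎

### A.4 On Proposition 5

**Mass that has not stopped.** Apply (12) to $\rho_1=P_Kr_0$, with minorant $P_{\sqrt L}r_0$. This gives $\int r_1\le CL^{-1/2}$.

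For $A\ge K$, split $r_1=u+v$ with $u=(P_Ar_0-\underline{\rho_1})^+$. Then

$$\|u\|\le C/A,\qquad0\le v\le(P_K-P_A)r_0,\qquad\int v\le CA/L,\qquad\|v\|\le C.$$

Apply (12) to $\rho_2=P_Ku+P_Kv+Qr_0$, with minorant $P_{\sqrt L}u$. This gives $\int r_2\le C/(A\sqrt L)+CA/L$. The choice $A=L^{1/4}$ yields

$$\int r_2\le CL^{-3/4}.$$

We claim that also $\int r_2\le C(K\omega(x)/L+\sqrt\eta/K)$. Write $D=D(x)$ and distinguish three cases.

- If $s>L^{-1/4}$, then $L^{-3/4}\le\sqrt\eta/K$.
- If $s\le L^{-1/4}$ and $D\le L^{-1/4}$, then $L^{-3/4}\le2\omega(x)/L$.
- If $s\le L^{-1/4}<D$, take $A=c\sqrt{LD}$ with $c$ small. By (10), the critical points within bounded distance of $I_k$ satisfy $d(Tz)\ge D/2$. The function $v$ is supported within $CA^2/L\le D/4$ of their images. Thus $P_Kv=P_{LD/4}v$, which has variation at most $C/(LD)$.

In the third case, (12) with minorant $P_{\sqrt L}u+P_Kv$ gives

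$$\int r_2\le\frac C{L\sqrt D}+\frac C{LD}+\frac{CK}L\le\frac{CK\omega(x)}L .$$

This proves the claim.

**Moments.** Outside an event of probability at most $CK/L+\int r_2$, the transition succeeds after one or two single steps. Let $\theta_1=T\theta_0$, and let $\chi$ indicate an arrival at time 1 that is not stopped. Outside that event,

$$\Delta=-\eta\big[p(x)+g(\theta_0)+\chi\,(p(x)+g(\theta_1))\big]+O(\epsilon+\eta^2).\tag{14}$$

On the event, both sides are $O(\eta)$.

We have $\mathbb Eg(\theta_0)=0$, $\mathbb Eg(\theta_0)^2=\sigma^2$ and $\mathbb E\chi=\int r_1\le CL^{-1/2}$. Since $g$ integrates to zero on each cell,

$$\mathbb E[\chi g(\theta_1)]=\int r_1g=\int\rho_1g=\int_{I_k}g\circ T+O(K/L)=b_L(Lp(x))+O(\eta+K/L).$$

Taking first and second moments in (14) gives the two formulas. The bound on $\mathbb E\tau$ follows from $\tau\le m$ and $\mathbb P(\tau>1)\le CL^{-1/2}$. ∎

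We record three consequences for later use. First, $G=G_0+G_1$, where uniformly in $x$,

$$G_0(x)=p(x)+b_L(Lp(x))+o(|x|+\sqrt\eta),\qquad|G_1(x)|\le CK\omega(x)/L=o(1).\tag{15}$$

Second, $\mathbb E|\Delta|\ge\mathbb E\Delta^2/(C\eta)\ge8c_0\eta$ for a constant $c_0>0$.

Third, for bounded $u>0$ put $\lambda_u=c_1u/\eta$, with $c_1$ a small constant. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb Ee^{\lambda_u\Delta}\le1+c_1u\,\big(u-G(x)\big).\tag{16}$$

### A.5 On Lemma 6

If $s$ exceeds a small fixed constant, then $\omega$ is bounded and the lemma is immediate. Otherwise $|\Delta|\le C\eta\le1/L$.

Write $\ell=\log\epsilon^{-1}$. By the definition of $\omega$,

$$\int_J\omega(y)\,dy\le C\ell\,|J|\qquad\text{for every interval $J$ with }|J|\ge1/L.\tag{17}$$

Let $\Gamma(y)$ and $\Gamma^*(y)$ be the expected numbers of $j<n$ with $|X_j-y|\le c_0\eta$ and $|X_j-y|\le2/L$, respectively. The function $\omega$ changes by a bounded factor over a distance $c_0\eta$. So

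$$\Omega_n\le\frac C\eta\int_{|y|\le R+1}\omega(y)\Gamma(y)\,dy.\tag{18}$$

Errors from $G_1$ will be collected in

$$\Xi(y)=\frac KL\,\mathbb E\sum_{j<n}\omega(X_j)\mathbf 1_{\{|X_j-y|\le C_1\sqrt\eta\}},\qquad C_1=1+4/\mu.$$

By (17), $\eta^{-1}\int\omega\,\Xi\le CK\ell\,\Omega_n/M=o(\Omega_n)$. So any term $C\Xi$ in a bound for $\Gamma$ can be absorbed into the left side of (18).

**A bound where the drift has a sign.** Suppose $K\eta/u\le C_1\sqrt\eta$, and $G_0\ge u$ at all states within $K\eta/u$ of $y$. We claim that

$$\Gamma(y)\le C/u+C\,\Xi(y).\tag{19}$$

Let $V(x)=\min\{1,e^{\lambda_u(x-y+c_0\eta)}\}$, and consider $\mathbb EV(x+\Delta)-V(x)$.

- For $x<y-K\eta/u$, it is at most $Ce^{-c_1K}$.
- For $y-K\eta/u\le x<y-c_0\eta$, it is at most $Cu|G_1(x)|$, by (16).
- For $|x-y|\le c_0\eta$, it is at most $-c\lambda_u\mathbb E(\Delta^--2c_0\eta)^+\le-cu$. Here we used $\mathbb E\Delta^-=\frac12(\mathbb E|\Delta|+\eta G)\ge3c_0\eta$.
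- For $x>y+c_0\eta$, it is at most zero.

Sum along the chain. Since $0\le V\le1$ and $Ne^{-c_1K}\to0$, we obtain (19). By reflection, (19) also holds when $G_0\le-u$.

**Far from the minimizer.** Put $y_0=4\|b_L\|_\infty/\mu+K\sqrt\eta$. For $|y|\ge y_0$, (15) shows that (19) applies with $u=\mu|y|/4$. By (17), this region contributes at most $C\ell^2/\eta$ to (18), apart from $\Xi$.

**Near the minimizer.** Let $|y|\le y_0$. Put $V(x)=|x-y|-L(x-y)^2/2$ for $|x-y|\le1/L$, and $V(x)=1/(2L)$ elsewhere. The increments of $V$ vanish when $|x-y|>2/L$.

The function $V(x)-|x-y|$ has a derivative that is bounded by 1 and $L$-Lipschitz. The expected increment of $|x-y|$ is always at least $-\eta|G(x)|$, and it is at least $6c_0\eta$ when $|x-y|\le c_0\eta$. Hence

$$\mathbb EV(x+\Delta)-V(x)\ge6c_0\eta\,\mathbf 1_{\{|x-y|\le c_0\eta\}}-C\eta\,(|G(x)|+s)\,\mathbf 1_{\{|x-y|\le2/L\}}.$$

Here $|G_0(x)|\le Cy_0$ when $|x-y|\le 2/L$. Summing along the chain gives

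$$\Gamma(y)\le C/s+C(y_0+s)\Gamma^*(y)+C\,\Xi(y).$$

By (17), $\int\omega\Gamma^*\le C\ell n/L$. Also $y_0/s\le C(1+\kappa)$. So, apart from $\Xi$, this region contributes at most $C\ell(1+\kappa)(\eta^{-1}+n)$ to (18).

Since $n\ge n_0\ge1/\eta$, we conclude that $\Omega_n\le C\ell^2(1+\kappa)n\le K(1+\kappa)n$. ∎

### A.6 On Theorem 7

Passing to subsequences, we may assume that $s$ converges in $[0,\infty]$.

**Step 1: removing the oscillating drift.** We construct $\Phi$ such that, uniformly over states,

$$\begin{gathered}\Phi(x)=x+o(|x|+\sqrt\eta),\qquad\Phi(x+\Delta)-\Phi(x)=\Delta+o(\eta),\\ \mathbb E\Phi(x+\Delta)-\Phi(x)=-\eta\big[p(x)+o(|x|+\sqrt\eta)+O(K\omega(x)/L)\big].\end{gathered}\tag{20}$$

*Case $s\to\infty$.* Here $\|b_L\|_\infty\le C\sqrt{\eta/s}=o(\sqrt\eta)$. By (15), $\Phi(x)=x$ works.

*Case $s\to0$.* Use the scale function

$$\Phi(x)=\int_0^xe^{U(y)}dy,\qquad U(x)=\frac2{\eta\sigma^2}\int_0^xb_L(Lp(y))\,dy.$$

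Since $b_L$ has mean zero, integration by parts gives $|U|\le C\kappa\to0$ on $[-R,R]$. This proves the first line of (20).

By (4), $|\Phi'''|\le C(L^{1/2}/\eta+L^{-1}/\eta^2)$. Taylor's formula gives

$$\mathbb E\Phi(x+\Delta)-\Phi(x)=e^{U(x)}\Big[-\eta G(x)+\frac{b_L(Lp(x))}{\eta\sigma^2}\mathbb E\Delta^2\Big]+\eta\,O(\eta L^{1/2}+L^{-1}).$$

Here $\eta L^{1/2}=\sqrt{\eta s}$ and $L^{-1}=\sqrt\eta/M$ are both $o(\sqrt\eta)$. By Proposition 5, the second term in the bracket is $\eta\,b_L(Lp(x))+\eta\,o(|x|+\sqrt\eta)$. It cancels the oscillating part of $G$, and (20) follows.

*Case $s\to s_0\in(0,\infty)$.* Let $\phi(t)=\langle e^{-itg}\rangle$. We have $|\phi(t)|<1$ for $t\ne0$, and $\phi(t)\to0$ at infinity. So $|1-\phi(ls\lambda)|\ge c$ for all integers $l\neq0$. Set

$$\Phi(x)=x-\eta\sum_{l\ne0}\frac{\hat b_l\,e^{ilLp(x)}}{1-\phi(ls\lambda)}=x+O(\eta L^{-1/2}).$$

By (14), with probability $1-O(L^{-1/2})$ we have $Lp(x+\Delta)-Lp(x)=-s\lambda g(\theta_0)+O(|x|+\eta)$. Thus

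$$\mathbb Ee^{ilLp(x+\Delta)}=e^{ilLp(x)}\phi(ls\lambda)+O\big(|l|(|x|+L^{-1/2})\big).$$

By (4), the expected increment of $\Phi(x)-x$ is $\eta\,b_L(Lp(x))+\eta\,o(|x|+\sqrt\eta)$. This gives (20).

**Step 2: the diffusion limit.** Start from any sequence of states, and put $Y_j=\Phi(X_j)/\sqrt\eta$. The increments of $Y$ are $O(\sqrt\eta)$, with conditional variance $\eta(\sigma^2+o(1))$. Their conditional mean is

$$-\eta\,\frac{p(X_j)}{X_j}\,Y_j+o(\eta)(1+|Y_j|)+\varrho_j,\qquad|\varrho_j|\le\frac{CK\sqrt\eta}L\,\omega(X_j).$$

The ratio $p(X_j)/X_j$, read as $\lambda$ at zero, lies in $[\mu,\nu]$. It tends to $\lambda$ when $Y_j$ is bounded. Lemma 6 gives

$$\mathbb E\sum_{j<n_0}|\varrho_j|\le CK^3/M\to0 .$$

For $V(y)=\sqrt{1+y^2}$, Taylor's formula gives

$$\mathbb EV(Y_{j+1})\le(1-\mu\eta/2)\,\mathbb EV(Y_j)+C\eta+\mathbb E|\varrho_j|.$$

Since $V(Y_0)\le C/\sqrt\eta$, it follows that $\mathbb E|Y_j|\le C$ for $n_0/2\le j\le n_0$.

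We use the following case of Ethier and Kurtz (1986, Ch. 7, Thm. 4.1). Suppose a sequence of processes $Y$ has converging initial laws and uniformly vanishing jumps. Suppose that, until exit from any bounded set, the compensators and the predictable quadratic variations of the martingale parts differ from $-\lambda\int Y\,dt$ and $\int\sigma^2dt$ by $o(1)$ in probability, uniformly in time, and have uniformly vanishing jumps. Then the processes converge in law to a solution of $dY=-\lambda Y\,dt+\sigma\,dW$.

For fixed $S$, the estimates above verify these hypotheses, along subsequences, for $t\mapsto Y_{n_0+\lfloor t/\eta\rfloor}$ on $[-S,0]$. Each limit is continuous and has $\mathbb E|Y(-S)|\le C$. Its law at time 0 is therefore within $Ce^{-\lambda S}$ of $\mathcal N$ in 1-Wasserstein distance.

**Step 3: returning to GD time.** For $n_0-m\le n\le n_0$, we have

$$0\le n-j(n)\le t_n-n,\qquad\mathbb E(t_n-n)\le Cn_0L^{-1/2}=o(1/\eta).$$

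So $\eta(n_0-j(n))\to0$ in probability. Step 2, with $S\to\infty$, shows that $X_{j(n)}/\sqrt\eta$ converges in law to $\mathcal N$. The convergence is uniform in such $n$ and in the starting state, because the sequences were arbitrary.

For any $n\ge n_0$, apply the strong Markov property at $j(n-n_0)$. The remaining GD time lies in $[n_0-m,n_0]$. So the conditional mean of $h(X_{j(n)}/\sqrt\eta)$, given the chain up to that index, tends uniformly to $\int h\,d\mathcal N$.

This gives convergence of the expectations. It also shows that covariances at lags of at least $n_0$ tend uniformly to zero. Since $N/n_0\to\infty$, the time average converges in mean square. Lemma 4(b) and (5) transfer both conclusions to $x_n$. ∎

### A.7 On Theorem 8

The hypotheses give $x_*\asymp L^{-1/2}$ and $\kappa\asymp L^{-3/2}/\eta\gg\ell$, where $\ell=\log\epsilon^{-1}$. In particular $s\le L^{-1/2}$, and Proposition 5 gives

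$$G(x)=p(x)+b_L(Lp(x))+O(L^{-1/2}|x|+L^{-3/4}).\tag{21}$$

Since $x_*\to0$, we may assume $X_0\ge x_*$. We may also assume that $\xi$ is small.

**Step 1: a barrier estimate.** Suppose $G\ge u>0$ at all states in $[y,y+w]$. Then a chain started at or below $y$ exceeds $y+w$ within $n$ transitions with probability at most

$$Cn\,e^{-c_1uw/\eta}.\tag{22}$$

Indeed, let $V(x)=e^{\lambda_u(x-y)}$. For $x\le y+w$ we have $\mathbb EV(x+\Delta)\le V(x)+C$. This follows from (16) when $x\ge y$, and from $|\Delta|\le C\eta$ when $x<y$. Optional stopping gives (22). The reflected statement holds as well.

**Step 2: the chain stalls.** The interval $[(1-\xi)x_*,(1-\xi/2)x_*]$ is much longer than $1/L$. Its middle third therefore contains a point $y$ with $b_L(Lp(y))=-\beta_L$. Throughout the interval, $p\le\beta_L-\mu\xi x_*/2$. By (4) and (21), $G\le-c\xi L^{-1/2}$ on an interval of length $c\xi/L$ around $y$. By (22),

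$$\mathbb P\Big(\min_{j\le n}X_j<(1-\xi)x_*\Big)\le Cn\,e^{-c\xi^2\kappa}.\tag{23}$$

When $n$ is at most a power of $1/\epsilon$, this is smaller than every power of $\epsilon$.

For $x\ge(1+\xi/2)x_*$, (21) gives $G(x)\ge\frac\mu2(x-x_*)$. Let $j_*$ be the first index with $X_j\le(1+\xi/2)x_*$. Steps are $o(x_*)$, so

$$\mathbb E\big[(X_j-x_*)\mathbf 1_{\{j_*>j\}}\big]\le R(1-\mu\eta/2)^j.$$

Hence $\mathbb P(j_*>\lfloor n_0/2\rfloor)\le C\sqrt s/\xi\to0$. Also, the bound on $\mathbb E\tau$ gives $\mathbb P(t_{\lfloor n_0/2\rfloor}>n_0)\le CL^{-1/2}$. So $t_{j_*}\le n_0$ with probability tending to one.

Now apply (22) on $[(1+\xi/2)x_*,(1+\xi)x_*]$. The probability that the chain exceeds $(1+\xi)x_*$ within $n$ transitions after $j_*$ is at most $Cne^{-c\xi^2/s}$. This tends to zero for polynomial $n$.

Thus $X_{j(n)}$ satisfies (8), with probability tending to one, for any polynomial horizon. Since $\eta=o(x_*)$ and $\xi$ is arbitrary, Lemma 4(b) transfers (8) to GD, provided no failure occurs.

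**Step 3: excluding failure.** If $N_*=\lfloor N/\kappa\rfloor$, or if $\kappa\le K^2$, then (5) suffices. So assume (7) and $\kappa>K^2$. We redo the part $|y|\le y_0$ of (18), with $n=N$. Now $y_0\le CL^{-1/2}$.

Take $\xi$ so small that $p\ge\beta_L-\frac\gamma4L^{-1/2}$ on $[(1-3\xi)x_*,\infty)$. Let $c_2$ be a small constant, and split the range of $y$ into three parts.

- Suppose $y<(1-2\xi)x_*$. Then (23) gives $\Gamma(y)\le N\epsilon^3$. These $y$ contribute $o(1)$.
- Suppose $y\ge(1-2\xi)x_*$ and $D(y)\ge c_2$. Then $\omega(y)\le C$. These $y$ contribute at most $CN$.
- Suppose $y\ge(1-2\xi)x_*$ and $D(y)<c_2$. Then (4), (7) and (15) give $G_0\ge u:=\frac\gamma2L^{-1/2}$ within $c_2/L$ of $y$. Also $K\eta/u\le CK/(\kappa L)\le c_2/L$, so (19) applies. Apart from $\Xi$, these $y$ contribute at most $C\ell\,y_0\sqrt L/\eta\le C\ell/\eta$.

The estimate for $|y|\ge y_0$ is unchanged. Hence $\Omega_N\le KN$, and Lemma 4(c) bounds the failure probability by $o(1)+CK^{-6}$. ∎

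### A.8 On Theorem 9

In the variable $\theta$, the noise is uniform on $[-L^{-4/5},L^{-4/5}]$. The interval $[-R,R]$ of the variable $x$ remains invariant. Let $\mathcal S$ be convolution with the noise density, and let $P$ be the full push-forward of densities by $T$. The operator $\mathcal S$ is positive, preserves integrals, and satisfies

$$\operatorname{Var}\mathcal S\rho\le\min\Big\{\operatorname{Var}\rho,\ CL^{4/5}\int\rho\Big\}.$$

The first two estimates of Lemma 10 do not use (3). Splitting $P=P_A+(P-P_A)$ at $A=L^{1/10}$ gives

$$\operatorname{Var}(\mathcal SP\rho)\le CL^{-1/10}\|\rho\|.$$

Repeat the construction of A.3 with $\rho_n=\mathcal SPr_{n-1}$, without the set $H$ and without double steps. Then $\|r_n\|\le C(CL^{-1/10})^n$, and a transition can fail only by timing out. Since $L=\epsilon^{\alpha-1}$, a large constant $m$ makes this probability at most $\epsilon^{B+1}$. So with probability tending to one, the first $\epsilon^{-B}$ transitions all succeed.

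In A.4, replace $P_K$ by $\mathcal SP$, drop $Q$, and replace the other operators $P_A$ by $\mathcal SP_A$. The same minorants give $\int r_1\le CL^{-1/2}$ and $\int r_2\le CL^{-3/4}$. Formula (14) holds outside an event of probability $\int r_2$, because the noise adds only $O(\epsilon)$. Moreover,

$$\mathbb E[\chi g(\theta_1)]=\int\rho_1g=b_L(Lp(x))+O(\eta+L^{-4/5}).$$

Thus (21) holds, together with $|\Delta|\le C\eta$ and $\mathbb E\tau\le1+CL^{-1/2}$. Steps 1 and 2 of A.7 use only these properties of the chain, and they allow any polynomial horizon. This proves the theorem. ∎
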